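\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumpt}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[theo]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Exactness for the Partial Constraint Dissolving Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Liu and Toh showed that the manifold constraints of a nonlinear program can be removed by a constraint dissolving penalty without changing its KKT points near the manifold. When all remaining constraints are inequalities, the first-order stationary points are preserved too. We give a short, self-contained proof of this equivalence. At each point near the manifold but not on it, we construct one direction along which the constraint violation decreases while the dissolving mapping barely moves. The KKT statement follows by taking an inner product with this direction. The statement on stationary points follows from the same direction and a compactness argument, without iterating the dissolving mapping. The proof works on a larger neighborhood and lowers the constant in the penalty threshold from $32$ to $2$. No constant below $1$ is possible.
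\end{abstract}

\section{Introduction}

This paper concerns nonlinear programs of the form
\begin{equation}\label{NLP}\tag{NLP}
\min_{y\in\R^n}\ f(y)\qquad\text{s.t.}\quad c(y)=0,\quad u(y)=0,\quad v(y)\le 0,
\end{equation}
in which the first group of constraints defines a manifold $\M:=\{y: c(y)=0\}$. We write $J_F$ for the transposed Jacobian of a mapping $F$, and work under the hypotheses of Xiao, Liu and Toh \cite{XLT23}.

\begin{assumpt}\label{ass:problem}
The function $f:\R^n\to\R$ is locally Lipschitz and Clarke regular. The mappings $c:\R^n\to\R^p$, $u:\R^n\to\R^{N_E}$ and $v:\R^n\to\R^{N_I}$ have locally Lipschitz Jacobians. The matrix $J_c(z)$ has rank $p$ at every $z\in\M$.
\end{assumpt}

The constraint dissolving approach was introduced in \cite{XLT22} for smooth problems without $u$ and $v$. It removes the constraint $c(y)=0$ by means of a mapping $\A$ of the following kind.

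\begin{assumpt}\label{ass:A}
The mapping $\A:\R^n\to\R^n$ has a locally Lipschitz transposed Jacobian $J_A$. Every $z\in\M$ satisfies $\A(z)=z$ and $J_A(z)J_c(z)=0$.
\end{assumpt}

Given parameters $\beta,\tau_i,\gamma_j\ge0$, the constraint dissolving problem of \cite{XLT23} is
\begin{equation}\label{CDP}\tag{CDP}
\begin{aligned}
\min_{y\in\R^n}\quad & h(y):=f(\A(y))+\tfrac{\beta}{2}\norm{c(y)}^2\\
\text{s.t.}\quad & \tilde u_i(y):=u_i(\A(y))+\tfrac{\tau_i}{2}\norm{c(y)}^2=0,\qquad 1\le i\le N_E,\\
& \tilde v_j(y):=v_j(\A(y))+\tfrac{\gamma_j}{2}\norm{c(y)}^2\le0,\qquad 1\le j\le N_I.
\end{aligned}
\end{equation}
The main result of \cite{XLT23} is that \ref{NLP} and \ref{CDP} are equivalent near $\M$. Their KKT points agree once the penalty exceeds an explicit threshold that depends on the multipliers \cite[Theorems 3.7 and 3.8]{XLT23}. For $N_E=0$ the threshold is free of multipliers, and the equivalence extends to first-order stationary points \cite[Theorems 3.15 and 3.16, Corollary 3.17]{XLT23}.

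The original proof has three components. At feasible points, it uses a calculus for the images of polar cones under $J_A$. At infeasible points $y$, it estimates how far the identities $J_A^2=J_A$ and $J_AJ_c=0$ are from holding at $y$. For $N_E=0$, it also uses the limit $\A^\infty$ of the iterates of $\A$, which must be shown to exist, to be differentiable at points of $\M$, and to preserve the inequality constraints. Directly or indirectly, it rests on fourteen auxiliary statements \cite[Lemmas 3.4, 3.14, A.1--A.11, Proposition A.12]{XLT23}, and refers to \cite{XLT22} for seven of them.

Later work extends the approach to problems over a convex set \cite{XTWT25}, a closed set \cite{JLSS26,LSJ26}, or a set of matrices of bounded rank \cite{WXL26}. In those formulations the objective is smooth, the additional set is kept as an unmodified constraint, and $\A$ is adapted to that set. They therefore do not cover \ref{CDP}, and we know of no proof of the full equivalence other than the original one. This leads to the following question.

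\begin{quote}\itshape
Can the equivalence be proved from the exact identities on $\M$ alone, and without iterating $\A$?
\end{quote}

\paragraph{Contribution}
We show that it can. Given $y\notin\M$, we choose a nearby point $z\in\M$ and a direction $d$ that lies exactly in the kernel of the derivative of $\A$ at $z$. Along $-d$ from $y$, the mapping $\A$ moves at speed $O(\norm{c(y)})$, while $\norm{c}^2$ decreases at a rate at least proportional to $\norm{c(y)}$. The direction depends only on $c$ and $\A$, so it serves the objective and all the constraints at once. Table~\ref{tab} shows what replaces each component of the original proof. Beyond elementary analysis, we use only the classical Lagrange multiplier rule and Clarke's calculus rules.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.7cm}p{5.7cm}p{5.3cm}}
\toprule
Component & Proof in \cite{XLT23} & Present proof\\
\midrule
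Feasible points & Images of polar cones under $J_A$ & One difference quotient\\
Infeasible points & Estimates for $J_A(y)^2-J_A(y)$ and $J_A(y)J_c(y)$ & One inner product with $d$\\
The case $N_E=0$ & Quadratic contraction; existence, derivative and monotonicity of $\A^\infty$ & A step along $-d$, and a minimum over a compact set\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

Several ingredients are borrowed. The proof of \cite[Theorem 3.16]{XLT23} uses the vector $(J_A(y)^\top-I)J_c(y)c(y)$. Up to sign and scale, our $d$ is this vector with both Jacobians evaluated at $z$. Lemma~\ref{lem:proj} is due to \cite{XLT22}, and the short arguments we use at feasible points are close to \cite[Lemma 3.1]{XTWT25} and \cite[Propositions 2.5 and 2.7]{JLSS26}. We find $z$ by the standard variational proof of an error bound \cite{Eke74,Iof79}. The ordering in Section~\ref{sec:proofs-ineq} is of the kind used by Bishop and Phelps \cite{BP63} and Ekeland \cite{Eke74}. Our contribution is to see that moving the Jacobians to $z$ makes the approximate identities unnecessary, and that the resulting direction also makes $\A^\infty$ unnecessary.

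\paragraph{Organization}
Section~2 collects the definitions and constants. Section~3 states the equivalence and checks that it contains the statements of \cite{XLT23} cited above. Section~4 concludes, and the appendix contains all proofs. We do not revisit the separate results of \cite{XLT23} on constraint qualifications and on Lagrangian values along the iterates of $\A$.

\section{Notations, definitions and constants}

\subsection{Notations}
We use $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $\sigma_{\min}$ for the smallest singular value. The feasible sets of \ref{NLP} and \ref{CDP} are $\K$ and $\K_A$. On $\M$ we have $\tilde u=u$ and $\tilde v=v$, so
\begin{equation}\label{eq:K}
\K=\K_A\cap\M .
\end{equation}
For $y\in S\subseteq\R^n$, the tangent cone $\T_S(y)$ consists of all limits of quotients $(y_k-y)/t_k$ with $y_k\in S$ and $t_k\downarrow0$. The symbol $\partial$ denotes the Clarke subdifferential.

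\subsection{Preliminaries}
We use two standard facts.
\begin{itemize}
\item \emph{Lagrange multiplier rule.} If a $C^1$ function $\varphi$ attains its minimum over $\M$ at $z$, and $J_c(z)$ has rank $p$, then $\nabla\varphi(z)\in\range J_c(z)$.
\item \emph{Clarke's rules} \cite[Theorem 2.3.10, and Corollary 1 of Proposition 2.3.3]{Cla90}. If $f$ is locally Lipschitz and regular, and $\A$ and $\varphi$ are $C^1$, then $\partial(f\circ\A+\varphi)(y)=J_A(y)\,\partial f(\A(y))+\nabla\varphi(y)$.
\end{itemize}
For $\lambda\in\R^{N_E}$ and $\mu\in\R^{N_I}$, put
\[
G_{\lambda,\mu}(y):=\partial f(y)+J_u(y)\lambda+J_v(y)\mu,
\qquad
b_{\lambda,\mu}:=\beta+\sum_i\lambda_i\tau_i+\sum_j\mu_j\gamma_j .
\]
By Clarke's rules, the Lagrangian $\mathcal L:=h+\lambda^\top\tilde u+\mu^\top\tilde v$ of \ref{CDP} satisfies
\begin{equation}\label{eq:L}
\partial_y\mathcal L(y,\lambda,\mu)=J_A(y)\,G_{\lambda,\mu}(\A(y))+b_{\lambda,\mu}\,J_c(y)c(y).
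\end{equation}
Taking $\lambda=0$ and $\mu=0$ gives $\partial h(y)$.

A point $y\in\K$ is a \emph{KKT point} of \ref{NLP} with multipliers $(\lambda,\mu)$ if $\mu\ge0$, $\mu^\top v(y)=0$ and $0\in G_{\lambda,\mu}(y)+\range J_c(y)$. A point $y\in\K_A$ is a KKT point of \ref{CDP} with multipliers $(\lambda,\mu)$ if $\mu\ge0$, $\mu^\top\tilde v(y)=0$ and $0\in\partial_y\mathcal L(y,\lambda,\mu)$.

A point $y\in\K$ is a (first-order) \emph{stationary point} of \ref{NLP} if some $g\in\partial f(y)$ satisfies $\inner{g,e}\ge0$ for all $e\in\T_\K(y)$. In terms of the polar cone, this reads $0\in\partial f(y)+\T_\K(y)^\circ$. Stationary points of \ref{CDP} are defined in the same way with $h$ and $\K_A$.

\subsection{Constants}
Fix an arbitrary $x\in\M$. We use the constants of \cite[Section 2.3]{XLT23} and drop their subscript $x$. Thus $\sigma:=\sigma_{\min}(J_c(x))>0$, and $\Theta$ is the closed ball about $x$ of the largest radius $\rho\le1$ on which $\sigma_{\min}(J_c)\ge\sigma/2$. Further,
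\begin{itemize}
\item $M_A$, $M_c$, $M_u$, $M_v$ are the suprema of $\norm{J_A}$, $\norm{J_c}$, $\norm{J_u}$, $\norm{J_v}$ over $\Theta$;
\item $L_A$ and $L_c$ are the Lipschitz constants of $J_A$ and $J_c$ on $\Theta$;
\item $M_f:=\sup\{\norm{g}: g\in\partial f(\A(y)),\ y\in\Theta\}$ and $M_{\lambda,\mu}:=M_f+\norm{\lambda}_1M_u+\norm{\mu}_1M_v$.
\end{itemize}
With the convention $\sigma/0=+\infty$, we set
\[
m:=M_A+1,\qquad
\kappa:=\frac{2L_Am}{\sigma^2},\qquad
\delta:=\frac1m\min\Big\{\frac\rho2,\frac{\sigma}{12L_c}\Big\},\qquad
U:=\{y:\norm{y-x}<\delta\}.
\]
For $y\in U$ we have $\norm{\A(y)-x}=\norm{\A(y)-\A(x)}\le M_A\delta\le\rho$. Hence
\begin{equation}\label{eq:U}
U\subseteq\Theta\qquad\text{and}\qquad\A(U)\subseteq\Theta .
\end{equation}

The results of \cite{XLT23} are stated on the closed ball $\overline\Omega_x$ about $x$ of radius $\sigma\varepsilon_x/(4M_cm+\sigma)$, for a certain $\varepsilon_x\le\min\{\rho/2,\ \sigma/(32L_cm)\}$. Since $\sigma\le M_c$, this radius is at most $\varepsilon_x/(4m)\le\delta/4$. In particular $\overline\Omega_x\subset U$.

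\section{Theoretical Properties}

Assumptions \ref{ass:problem} and \ref{ass:A} are in force throughout.

\subsection{Stationarity}\label{sec:stat}
We begin with feasible points, where no condition on the parameters is needed. This is \cite[Theorem 3.7]{XLT23}.

\begin{theo}\label{thm:feasible}
Let $y\in\K$.
\begin{enumerate}
\item If $y$ is a stationary point of \ref{CDP}, then it is a stationary point of \ref{NLP}.
\item The point $y$ is a KKT point of \ref{NLP} if and only if it is a KKT point of \ref{CDP}, with the same multipliers $(\lambda,\mu)$.
\end{enumerate}
\end{theo}

The central statement is that a large enough penalty creates no KKT points in $U\setminus\M$.

\begin{theo}\label{thm:main}
For every $y\in U$ and all $\lambda,\mu$,
\begin{equation}\label{eq:main}
\dist\big(0,\partial_y\mathcal L(y,\lambda,\mu)\big)\ \ge\
\Big(\frac{3\sigma}{4m}\,b_{\lambda,\mu}-\frac{4L_A}{3\sigma}\,M_{\lambda,\mu}\Big)\norm{c(y)} .
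\end{equation}
If $y\in U$ is a KKT point of \ref{CDP} whose multipliers satisfy $b_{\lambda,\mu}>0$ and $b_{\lambda,\mu}\ge\kappa M_{\lambda,\mu}$, then $y$ is a KKT point of \ref{NLP}.
\end{theo}

\begin{rmk}\label{rmk:compare}
Theorem~\ref{thm:main} contains \cite[Theorem 3.8]{XLT23}. That theorem is stated on $\overline\Omega_x\subset U$, with the threshold $32L_AmM_{\lambda,\mu}/\sigma^2=16\kappa M_{\lambda,\mu}$. Its inequality has $\frac14$ and $4$ in place of $\frac34$ and $\frac43$, so it follows from \eqref{eq:main} when $b_{\lambda,\mu}\ge0$ and is trivial otherwise.

The condition $b_{\lambda,\mu}>0$ is left implicit in \cite{XLT23}. It is automatic unless the threshold is zero, and it cannot be dropped. Indeed, if $f\equiv0$ and $\beta=N_E=N_I=0$, then every point of $\R^n$ is a KKT point of \ref{CDP}.
\end{rmk}

\begin{rmk}
The factor $2$ in $\kappa$ cannot be replaced by a number below $1$. Take $n=p=1$, $N_E=N_I=0$, $c(y)=y$, $f(y)=-y$ and $\A(y)=\ell y^2/2$ with $\ell>0$. At $x=0$ we have $\sigma=\rho=M_f=1$ and $L_A=M_A=\ell$. For
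\[
\beta=\ell=\frac1{1+\ell}\cdot\frac{L_AmM_f}{\sigma^2}
\]
we get $h\equiv0$, so every point is a KKT point of \ref{CDP}. Now let $\ell\downarrow0$.
\end{rmk}

\subsection{Inequality Constrained Case}\label{sec:ineq}
Without the constraints $u(y)=0$, the thresholds do not involve multipliers, and stationarity is preserved in both directions. No constraint qualification is imposed on $v$.

\begin{theo}\label{thm:ineq}
Suppose that $N_E=0$ and that $\gamma_j\ge\kappa M_v$ for all $j$.
\begin{enumerate}
\item A point of $\K\cap U$ is stationary for \ref{NLP} if and only if it is stationary for \ref{CDP}.
\item If also $\beta>0$ and $\beta\ge\kappa M_f$, then the two problems have the same stationary points in $U$ and the same KKT points in $U$.
\end{enumerate}
\end{theo}

\begin{rmk}
Condition 3.12 of \cite{XLT23} implies $\beta\ge32\kappa M_f$ and $\gamma_j\ge16\kappa M_v$. Hence part 1 contains \cite[Theorem 3.15]{XLT23}, and part 2 contains \cite[Theorem 3.16 and Corollary 3.17]{XLT23}. The last two statements implicitly require $\beta>0$, by the example in Remark~\ref{rmk:compare}.
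\end{rmk}

\section{Conclusion}
The local equivalence of \ref{NLP} and \ref{CDP} comes from one property of the pair $(c,\A)$: near $\M$, the quantity $\frac12\norm{c}^2$ can be reduced while $\A$ moves by at most $\kappa$ times the reduction. A penalty weight of $\kappa$ times the Lipschitz constant of a function therefore pays for any increase in that function. This gives the theorem of Xiao, Liu and Toh from three elementary lemmas, with a numerical constant in the threshold that is within a factor $2$ of the best possible.

\appendix
\section{Proofs for Theoretical Results}

\subsection{Preliminary lemmas}

\begin{lem}\label{lem:proj}
If $z\in\M$, then $J_A(z)^2=J_A(z)$ and $\ker J_A(z)=\range J_c(z)$.
\end{lem}

\begin{proof}
For any $g\in\R^n$, the function $y\mapsto\inner{g,\A(y)-y}$ vanishes on $\M$. The multiplier rule therefore gives $J_A(z)g-g\in\range J_c(z)$. Both claims follow from this and $J_A(z)J_c(z)=0$.
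\end{proof}

The next lemma constructs the direction on which the rest of the paper depends.

\begin{lem}\label{lem:dir}
For every $y\in U\setminus\M$ there are $z\in\M\cap\Theta$ and $d\in\R^n$ with $\norm{d}\le1$ such that
\begin{equation}\label{eq:dir}
\norm{y-z}\le\frac{4}{3\sigma}\norm{c(y)},\qquad
J_A(z)^\top d=0,\qquad
\inner{d,J_c(y)c(y)}\ge\frac{3\sigma}{4m}\norm{c(y)} .
\end{equation}
Consequently, for all $g\in\R^n$ and $b\ge0$,
\begin{equation}\label{eq:test}
\inner{d,\ J_A(y)g+b\,J_c(y)c(y)}\ \ge\ \Big(\frac{3\sigma}{4m}\,b-\frac{4L_A}{3\sigma}\norm{g}\Big)\norm{c(y)} .
\end{equation}
The right-hand side is positive if $b>0$ and $b\ge\kappa\norm{g}$.
\end{lem}

\begin{proof}
Let $z$ minimize the continuous coercive function $\norm{c(\cdot)}+\frac{3\sigma}{4}\norm{\,\cdot-y}$ over $\R^n$. Comparing with the value at $y$ gives the first inequality in \eqref{eq:dir}. Comparing with the value at $x$ gives $\norm{z-y}\le\norm{x-y}<\delta$. Thus $\norm{z-x}<2\delta\le\rho$, so $z\in\Theta$ and
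\[
\sigma_{\min}(J_c(z))\ge\sigma-2L_c\delta\ge\tfrac56\sigma .
\]
If $c(z)\ne0$, then $\norm{c(\cdot)}$ has the gradient $J_c(z)c(z)/\norm{c(z)}$ at $z$, whose norm exceeds $\frac34\sigma$. A short step against this gradient would lower the minimized function. Hence $z\in\M$.

Put
\[
q:=J_c(z)c(y)\ne0,\qquad d:=\frac{(I-J_A(z))^\top q}{m\norm{q}} .
\]
Then $\norm{d}\le1$, and $J_A(z)^\top d=0$ by Lemma~\ref{lem:proj}. Since $J_A(z)q=0$, we have $\inner{d,q}=\norm{q}/m$. Therefore
\[
\inner{d,J_c(y)c(y)}\ge\frac{\norm{q}}{m}-L_c\delta\norm{c(y)}
\ge\Big(\frac56-\frac1{12}\Big)\frac{\sigma}{m}\norm{c(y)},
\]
which completes \eqref{eq:dir}.

Inequality \eqref{eq:test} follows from \eqref{eq:dir}, because
\[
\inner{d,J_A(y)g}=\inner{d,(J_A(y)-J_A(z))g}\ge-L_A\norm{y-z}\norm{g}.
\]
Finally, the bracket in \eqref{eq:test} equals $\frac{\sigma}{m}\big(\frac34b-\frac23\kappa\norm{g}\big)$, which gives the last claim.
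\end{proof}

\subsection{Proofs for Section \ref{sec:stat}}

\begin{proof}[Proof for Theorem \ref{thm:feasible}]
1. By \eqref{eq:L}, there is $g\in\partial f(y)$ with $\inner{J_A(y)g,e}\ge0$ for all $e\in\T_{\K_A}(y)$, and in particular for all $e\in\T_\K(y)$. Write such an $e$ as $\lim(y_k-y)/t_k$ with $y_k\in\K$. Since $\A$ fixes $\K$,
\[
J_A(y)^\top e=\lim_{k\to\infty}\frac{\A(y_k)-\A(y)}{t_k}=e .
\]
Hence $\inner{g,e}=\inner{J_A(y)g,e}\ge0$.

2. By \eqref{eq:L}, $\partial_y\mathcal L(y,\lambda,\mu)=J_A(y)G_{\lambda,\mu}(y)$. By Lemma~\ref{lem:proj}, this set contains $0$ exactly when $G_{\lambda,\mu}(y)$ meets $\range J_c(y)$. The remaining KKT conditions agree because $\tilde v(y)=v(y)$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:main}]
Inequality \eqref{eq:main} is trivial if $c(y)=0$ or $b_{\lambda,\mu}<0$. Otherwise take $d$ from Lemma~\ref{lem:dir}. By \eqref{eq:L} and \eqref{eq:U}, every $w\in\partial_y\mathcal L(y,\lambda,\mu)$ has the form
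\[
w=J_A(y)g+b_{\lambda,\mu}J_c(y)c(y),\qquad\norm{g}\le M_{\lambda,\mu}.
\]
Since $\norm{w}\ge\inner{d,w}$, inequality \eqref{eq:main} follows from \eqref{eq:test}.

If $y\notin\M$, $b_{\lambda,\mu}>0$ and $b_{\lambda,\mu}\ge\kappa M_{\lambda,\mu}$, then Lemma~\ref{lem:dir} gives $\inner{d,w}>0$ for every such $w$. A KKT point of \ref{CDP} in $U$ with these multipliers must therefore lie in $\K_A\cap\M=\K$, and Theorem~\ref{thm:feasible} applies.
\end{proof}

\subsection{Proofs for Section \ref{sec:ineq}}\label{sec:proofs-ineq}

Write $y'\preceq y$ if
\[
\norm{c(y')}\le\norm{c(y)}\qquad\text{and}\qquad
\norm{\A(y')-\A(y)}\le\frac\kappa2\big(\norm{c(y)}^2-\norm{c(y')}^2\big).
\]
This relation is reflexive and transitive. Each $v_j$ is $M_v$-Lipschitz on the ball $\Theta$, which contains $\A(U)$. So when $\gamma_j\ge\kappa M_v$,
\begin{equation}\label{eq:mono}
y,y'\in U,\quad y'\preceq y\qquad\Longrightarrow\qquad\tilde v_j(y')\le\tilde v_j(y).
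\end{equation}

\begin{lem}\label{lem:order}
\leavevmode
\begin{enumerate}
\item Let $y\in U\setminus\M$, and let $d$ be as in Lemma~\ref{lem:dir}. For all small $t>0$, the point $y_t:=y-td$ lies in $U$ and satisfies $y_t\preceq y$ and $\norm{c(y_t)}<\norm{c(y)}$.
\item Let $y_k\to y\in\M\cap U$. For all large $k$ there is $z_k\in\M\cap U$ with $z_k\preceq y_k$.
\end{enumerate}
\end{lem}

\begin{proof}
1. As $U$ is open, $y_t\in U$ for small $t$. Let $z$ be as in Lemma~\ref{lem:dir}. Since $J_A(z)^\top d=0$, we have $\norm{J_A(y_s)^\top d}\le L_A(\norm{y-z}+t)$ for $0\le s\le t$. Hence \eqref{eq:dir} gives
\begin{align*}
\norm{\A(y_t)-\A(y)}&\le L_A\,t\Big(\frac{4}{3\sigma}\norm{c(y)}+t\Big),\\
\frac{m}{\sigma^2}\big(\norm{c(y)}^2-\norm{c(y_t)}^2\big)&\ge t\Big(\frac{3}{2\sigma}\norm{c(y)}-o(1)\Big)\qquad(t\downarrow0).
\end{align*}
The claim follows because $\kappa/2=L_Am/\sigma^2$ and $\frac43<\frac32$.

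2. For large $k$, the compact set $\{y'\in\operatorname{cl}U: y'\preceq y_k\}$ contains $y_k$. Let $z_k$ minimize $\norm{c}$ over this set. From $z_k\preceq y_k$ and $c(y_k)\to0$ we get $c(z_k)\to0$ and $\A(z_k)\to\A(y)=y$. Every cluster point $\bar z$ of the bounded sequence $(z_k)$ thus lies in $\M$ and satisfies $\bar z=\A(\bar z)=y$. So $z_k\to y$, and $z_k\in U$ for large $k$. If such a $z_k$ were not in $\M$, part 1 and transitivity would contradict its minimality.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:ineq}]
1. One implication is Theorem~\ref{thm:feasible}. For the other, let $y\in\K\cap U$, and let $g\in\partial f(y)$ satisfy $\inner{g,\cdot}\ge0$ on $\T_\K(y)$. Take any $e\in\T_{\K_A}(y)$, say $e=\lim(y_k-y)/t_k$ with $y_k\in\K_A$, and take $z_k$ from Lemma~\ref{lem:order}. By \eqref{eq:mono} and \eqref{eq:K}, $z_k\in\K$ for large $k$. Moreover,
\[
\norm{z_k-\A(y_k)}=\norm{\A(z_k)-\A(y_k)}\le\frac\kappa2\norm{c(y_k)}^2=O(t_k^2).
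\]
It follows that
\[
J_A(y)^\top e=\lim_{k\to\infty}\frac{\A(y_k)-y}{t_k}=\lim_{k\to\infty}\frac{z_k-y}{t_k}\in\T_\K(y),
\]
so $\inner{J_A(y)g,e}\ge0$. Since $J_A(y)g\in\partial h(y)$, the point $y$ is stationary for \ref{CDP}.

2. By part 1 and Theorem~\ref{thm:feasible}, it suffices to show that no $y\in(\K_A\cap U)\setminus\M$ is a KKT point or a stationary point of \ref{CDP}. Every $\mu\ge0$ satisfies $\beta+\sum_j\mu_j\gamma_j>0$ and $\beta+\sum_j\mu_j\gamma_j\ge\kappa(M_f+\norm{\mu}_1M_v)$, so $y$ is not a KKT point by Theorem~\ref{thm:main}.

Next, take $d$ from Lemma~\ref{lem:dir}. Lemma~\ref{lem:order} and \eqref{eq:mono} give $y-td\in\K_A$ for small $t>0$, so $-d\in\T_{\K_A}(y)$. On the other hand, \eqref{eq:test} with $b=\beta$ and $\norm{g}\le M_f$ gives $\inner{w,-d}<0$ for every $w\in\partial h(y)$. Hence $y$ is not stationary.
\end{proof}

\end{document}
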